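# ON THE c-MONOTONICITY OF SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $c$ be a coupling of a Banach space with its dual whose mixed second derivative is uniformly continuous, bounded and uniformly invertible. We show that a proper lower semicontinuous function with a $c$-affine minorant is $c$-convex as soon as its subdifferential is $c$-monotone. No curvature condition is imposed on $c$. The minorant need not be assumed if the domain is connected, if the space is finite dimensional, or if the mixed derivative is close to the identity. The last case contains Luc's convexity criterion. The converse holds for Fréchet differentiable functions. For Clarke's subdifferential, it holds for all functions exactly when $c$ has Loeper's property.

## 1. Introduction

Convexity of a lower semicontinuous function can be recognized by comparing its subgradients two at a time. For Clarke's subdifferential this was shown by Poliquin [19] in finite dimensions, by Correa, Jofré and Thibault [4] in reflexive spaces, and by Luc [14] in all Banach spaces. Later work admitted abstract subdifferentials [2], [5], [8], extracted a test for global minima from the proof [9], and localized the statement [21]. These results concern the duality pairing. In optimal transport and in mechanism design the pairing is replaced by a nonlinear coupling $c$, and convexity by $c$-convexity. In the latter field, two-point monotonicity and integrability are known to suffice for valuations that are linear in the type [17]. For nonlinear couplings, the passage from local to global $c$-convexity was studied in finite dimensions by Loeper [12], Trudinger and Wang [22], Kim and McCann [10], and Loeper and Trudinger [13]. Their arguments need the weak form of the curvature condition of Ma, Trudinger and Wang [15], or its geometric counterpart, Loeper's property (see [11] for infinite dimensional formulations). This condition makes sublevel sets convex in suitable coordinates. Without it one cannot argue along segments, as is done in these papers and in [14].

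Our purpose is to show that the hard half of Luc's theorem needs neither linearity nor curvature. For every uniformly nondegenerate coupling on a Banach space, a proper lower semicontinuous function with a $c$-monotone subdifferential is $c$-convex, provided it has a $c$-affine minorant. Every $c$-convex function has such a minorant. It need not be assumed for connected domains, in finite dimensions, or for couplings near the duality pairing, so that the result of [14] is a special case. The proof replaces segments by finite chains of points, which are alternately subdivided and pushed downhill. This device is modelled on Birkhoff's curve shortening and on the mountain pass theorem [1]. We also prove that a $c$-monotone subdifferential is maximal for dense domains, in finite dimensions, and near the duality pairing. Finally we determine the couplings of our class for which the easy half of Luc's theorem survives.

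## 2. Preliminaries

In what follows $X$ is a real Banach space and $f:X\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous. The letters $y,b,p,q$ denote elements of $X^*$. We fix a $C^1$ function $c:X\times X^*\to\mathbb R$, with partial derivatives $P=D_xc$ and $Q=D_yc$. We always assume that $c$ is *uniformly nondegenerate*. This means that $Q$ takes values in $X\subset X^{**}$, and that there are a uniformly continuous map $M:X\times X^*\to\mathcal L(X)$ with invertible values and a constant $K\ge1$ such that
$$D_xQ=M,\qquad D_yP=M^*,\qquad \|M\|\le K,\qquad \|M^{-1}\|\le K .$$
The derivatives are in the sense of Fréchet. For the duality pairing $M$ is the identity. Further examples are given in Section 4.

By the Hadamard–Lévy theorem [18], a $C^1$ map between Banach spaces whose derivatives have uniformly bounded inverses is a diffeomorphism. Thus $P(x,\cdot)$ and $Q(\cdot,y)$ are $C^1$ diffeomorphisms of $X^*$ and $X$, and they and their inverses are $K$-Lipschitz. For $t\in[0,\infty]$ put
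$$\omega(t)=\sup\{\|M(x,y)-M(x',y')\|:\ \|x-x'\|+\|y-y'\|\le t\}.$$
We fix positive real numbers $\eta,r,d,\varepsilon_0$ with
$$\eta=\frac1{1000K^2},\qquad K\omega(r)\le\eta,\qquad d=\frac r3,\qquad 16K^3\omega(2K^2\varepsilon_0)\le1 .$$

A function $c(\cdot,y)+\alpha$ with $\alpha\in\mathbb R$ is called *$c$-affine*, and the supremum of a nonempty family of such functions is called *$c$-convex*. Write $f_y=f-c(\cdot,y)$ and
$$\Delta(x,y;a,b)=c(x,y)+c(a,b)-c(x,b)-c(a,y).$$
Then
$$|\Delta(x,y;a,b)|\le K\|x-a\|\,\|y-b\|,\tag{1}$$
$$f_y(x)+c(a,y)-c(a,b)=f_b(x)-\Delta(x,y;a,b).\tag{2}$$

Clarke's subdifferential at $x\in\operatorname{dom}f$ consists of the $x^*\in X^*$ with $\langle x^*,v\rangle\le f^\uparrow(x;v)$ for all $v$, where
$$f^\uparrow(x;v)=\sup_{\delta>0}\ \limsup_{\substack{(x',\alpha)\to(x,f(x))\\ \alpha\ge f(x'),\ t\downarrow0}}\ \inf_{\|u-v\|\le\delta}\frac{f(x'+tu)-\alpha}{t}.$$
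It contains zero at local minimizers, and $\partial(f+g)\subset\partial f+\partial g$ for locally Lipschitz $g$ [3]. So it has the following two properties, in which $x\in\operatorname{dom}f$, $h$ is of class $C^1$, and $\psi$ is convex and continuous.

(I) If $x$ is a local minimizer of $f-h$, then $Dh(x)\in\partial f(x)$.

(II) If $x$ is a local minimizer of $f-h+\psi$, there are $x_k\to x$, $x_k'\to x$, $x_k^*\in\partial f(x_k)$ and convex subgradients $q_k$ of $\psi$ at $x_k'$ such that $\|x_k^*-Dh(x)+q_k\|\to0$.

Except in Theorem 3.4, $\partial f$ may be any operator with domain in $\operatorname{dom}f$ that satisfies (I) and (II). Define
$$G=\{(x,y):P(x,y)\in\partial f(x)\},\qquad S=\{(x,y):x\text{ minimizes }f_y\text{ on }X\}.$$
The set $S$ is the graph of the usual $c$-subdifferential, and $S\subset G$ by (I). A pair $(a,b)\in X\times X^*$ is *related to $G$* if $\Delta(x,y;a,b)\ge0$ for all $(x,y)\in G$. We call $\partial f$, or $G$, *$c$-monotone* if every pair in $G$ is related to $G$. Adding the defining inequalities of $S$ shows that $S$ is *$c$-cyclically monotone*: $\sum c(x_i,y_i)\ge\sum c(x_{i+1},y_i)$ for every finite cycle of pairs in $S$. In particular, $G=S$ implies $c$-monotonicity.

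Ekeland's principle [7] is used in this form. If $\Phi$ is lower semicontinuous and bounded below on a closed set $B$, if $w\in B$, $\Phi(w)<\infty$ and $\tau>0$, then some $x\in B$ satisfies $\Phi(x)+\tau\|x-w\|\le\Phi(w)$ and minimizes $\Phi+\tau\|\cdot-x\|$ on $B$.

Whenever a pair $(a,b)$ has been fixed, we write
$$z(x)=Q(x,b)-Q(a,b),\qquad V(x)=\|z(x)\|,\qquad v(x)=M(x,b)^{-1}z(x).$$
The function $V$ is $K$-Lipschitz, and $\|x-a\|\le KV(x)$. For a sequence $(x_k,y_k)$ we write $p_k=P(x_k,y_k)-P(x_k,b)$.

**LEMMA 2.1.** *Let $p=P(x,y)-P(x,b)$. Then*
$$|\Delta(x,y;a,b)-\langle p,x-a\rangle|\le K\omega(\|x-a\|)\,\|p\|\,\|x-a\|,\tag{3}$$
$$|\Delta(x,y;a,b)-\langle p,v(x)\rangle|\le 2K^2\omega(K\|p\|)\,\|p\|\,V(x).\tag{4}$$

PROOF. Note that $\|y-b\|\le K\|p\|$. Put $y_t=b+t(y-b)$ and $h=c(\cdot,y)-c(\cdot,b)$. Then
$$\Delta(x,y;a,b)=h(x)-h(a),\qquad Dh(x)=p,\qquad Dh(w)=\int_0^1M(w,y_t)^*(y-b)\,dt .$$
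Hence $\|Dh(w)-p\|\le\omega(\|w-x\|)\|y-b\|$, and (3) follows by integration over $[a,x]$. Next,
$$\Delta(x,y;a,b)=\int_0^1\langle y-b,\,Q(x,y_t)-Q(a,y_t)\rangle\,dt,\qquad \langle p,v(x)\rangle=\int_0^1\langle y-b,\,M(x,y_t)v(x)\rangle\,dt .$$
The vector $Q(x,y_t)-Q(a,y_t)$ differs from $z(x)$ by at most $\omega(\|y-b\|)\|x-a\|$. The vector $M(x,y_t)v(x)$ differs from $z(x)$ by at most $\omega(\|y-b\|)\|v(x)\|$. Both $\|x-a\|$ and $\|v(x)\|$ are at most $KV(x)$, which gives (4). ∎

**LEMMA 2.2.** *Let $x\in\operatorname{dom}f$ be a local minimizer of $f_b+\psi$, where $\psi$ is convex, continuous, and $L$-Lipschitz near $x$. There are $(x_k,y_k)\in G$ with $x_k\to x$ such that*
$$\limsup\|p_k\|\le L,\qquad \liminf\langle p_k,u\rangle\ge-\psi'(x;u)\quad\text{for all }u\in X .$$

PROOF. Apply (II) with $h=c(\cdot,b)$ and define $y_k$ by $P(x_k,y_k)=x_k^*$. Then $\|p_k+q_k\|\to0$, and $\|q_k\|\le L$ for large $k$. In the inequality $\langle q_k,u\rangle\le(\psi(x_k'+tu)-\psi(x_k'))/t$, let $k\to\infty$ and then $t\downarrow0$. ∎

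The function $f_b$ may be unbounded below even on a ball. We therefore apply Ekeland's principle to its exponential.

**LEMMA 2.3.** *Let $g\ge0$ be locally Lipschitz on $X$, $w\in\operatorname{dom}f$ and $\tau>0$. There is $x\in\operatorname{dom}f$ such that*
$$e^{f_b(x)}+g(x)\le e^{f_b(w)}+g(w)\tag{5}$$
*and $x$ is a local minimizer of $f_b+\mu(g+\tau\|\cdot-x\|)$, where $\mu=e^{-f_b(x)}$.*

PROOF. Ekeland's principle gives a point $x$ which satisfies (5) and minimizes $e^{f_b}+g+\frac\tau2\|\cdot-x\|$. The quantity $E(x')=g(x')-g(x)+\frac\tau2\|x'-x\|$ is $O(\|x'-x\|)$. So for $x'$ near $x$,
$$f_b(x')\ge f_b(x)+\log(1-\mu E(x'))\ge f_b(x)-\mu E(x')-\tfrac{\mu\tau}2\|x'-x\|.\qquad∎$$

**LEMMA 2.4.** *Let $(a,b)\in X\times X^*$, $w\in\operatorname{dom}f$, $0<\sigma<1$, and let $\varphi(t)=\gamma t+n(t-s)_+^2$ with $\gamma>0$ and $n,s\ge0$. There are $x\in\operatorname{dom}f$ satisfying (5) for $g=\varphi(\|\cdot-a\|)$, and $(x_k,y_k)\in G$ with $x_k\to x$, such that*
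$$\limsup\|p_k\|\le(1+\sigma)N,\qquad\liminf\langle p_k,a-x_k\rangle\ge(1-\sigma)N\|x-a\|,\tag{6}$$
*where $N=e^{-f_b(x)}\varphi'(\|x-a\|)>0$. If $\|x-a\|<\rho\le\infty$, then*
$$\limsup\Delta(x_k,y_k;a,b)\le-\big[1-\sigma-(1+\sigma)K\omega(\rho)\big]N\|x-a\|.\tag{7}$$

PROOF. Use Lemma 2.3 with $\tau=\sigma\gamma/2$, so that $\mu\tau\le\sigma N/2$. The convex function $\psi=\mu(g+\tau\|\cdot-x\|)$ is $(1+\sigma)N$-Lipschitz near $x$, and $\psi'(x;a-x)=(\mu\tau-N)\|x-a\|$. Lemma 2.2 gives (6), and then (3) gives (7). ∎

By (5), the point $x$ can be localized:
$$s=\|w-a\|<s'\ \text{ and }\ n(s'-s)^2>e^{f_b(w)}+\gamma s\quad\Longrightarrow\quad\|x-a\|<s'.\tag{8}$$
Taking $a=w$, we see that the first components of the pairs in $G$ are dense in $\operatorname{dom}f$. In particular $G\neq\emptyset$.

For the duality pairing and $\rho=\infty$, the next lemma is the optimality test of Jules and Lassonde [9].

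**LEMMA 2.5.** *Let $0<\rho\le\infty$ and $K\omega(\rho)<1$. If $(a,b)$ is related to $G$, then $f_b(a)\le f_b(w)$ whenever $\|w-a\|<\rho$.*

PROOF. Suppose that $f_b(w)<f_b(a)$ and $s=\|w-a\|<s'<\rho$. Choose $\sigma$ so that the bracket in (7) is positive, $\gamma$ so that $e^{f_b(w)}+\gamma s<e^{f_b(a)}$, and $n$ as in (8). The point $x$ of Lemma 2.4 differs from $a$ by (5), and $\|x-a\|<\rho$. By (7), $\Delta(x_k,y_k;a,b)<0$ for large $k$, a contradiction. ∎

Lemma 2.5 compares pairs whose first components are close. We now compare pairs whose second components are close.

**LEMMA 2.6.** *Let $(a,b)\in X\times X^*$, $\varepsilon>0$, $F=f_b+\varepsilon V$ and $\tau=\varepsilon/(8K)$.*

(i) *If $x\in\operatorname{dom}f$ is a local minimizer of $F+\tau\|\cdot-x\|$, there are $(x_k,y_k)\in G$ with $\limsup\langle p_k,v(x_k)\rangle\le-\frac34\varepsilon V(x)$. If $\varepsilon\le\varepsilon_0$, they also satisfy $\limsup\Delta(x_k,y_k;a,b)\le-\frac12\varepsilon V(x)$.*

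(ii) *Let $\varepsilon\le\varepsilon_0$ and let $(a,b)$ be related to $G$. If $x\in\operatorname{dom}f$ and $0<s<\|x-a\|$, there is $x'$ with $\|x'-x\|\le s$ and $F(x')\le F(x)-\varepsilon s/(16K)$.*

PROOF. (i) Since $z$ is Fréchet differentiable, $x$ is a local minimizer of $f_b+\psi$, where
$$\psi(x')=\varepsilon\|z(x)+M(x,b)(x'-x)\|+2\tau\|x'-x\| .$$
This function is convex, its Lipschitz constant is less than $2K\varepsilon$, and
$$-\psi'(x;-v(x))\ge\psi(x)-\psi(x-v(x))=\varepsilon V(x)-2\tau\|v(x)\|\ge\tfrac34\varepsilon V(x).$$
Lemma 2.2 and the continuity of $v$ give the first assertion, with $\|p_k\|\le2K\varepsilon$ for large $k$. If $\varepsilon\le\varepsilon_0$, the right side of (4) at $(x_k,y_k)$ is then at most $\varepsilon V(x_k)/4$. This gives the second assertion.

(ii) Otherwise $F>F(x)-\tau s/2$ on the closed ball of radius $s$ about $x$. Ekeland's principle on this ball gives $\tilde x\in\operatorname{dom}f$ with $\|\tilde x-x\|<s/2$ which locally minimizes $F+\tau\|\cdot-\tilde x\|$. As $\tilde x\ne a$, part (i) shows that $(a,b)$ is not related to $G$. ∎

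**LEMMA 2.7.** *Let $\partial f$ be $c$-monotone, and let $a_1,a_2\in\operatorname{dom}f$ with $\|a_1-a_2\|\le d$. For every $b\in X^*$ and $\delta>0$ there is a point $m$ such that*
$$\Big\|m-\frac{a_1+a_2}2\Big\|\le4\eta d,\qquad f_b(m)\le\frac{f_b(a_1)+f_b(a_2)}2+\delta .$$

PROOF. Put $a=(a_1+a_2)/2$ and $\alpha=(f_b(a_1)+f_b(a_2))/2$. We apply Lemma 2.4 with $w=a_1$, $\sigma=1/3$ and $s=3\eta d$. Choose $\gamma$ with $\gamma se^{-\alpha}\le\delta$, and then $n$ so large that
$$n(\eta d)^2>e^\alpha,\qquad\varphi(d)>e^{f_b(a_1)}+\varphi(d/2).$$
Let $x$ be the resulting point and $t=\|x-a\|$. By (5), $t<d$. So $\|x_k-a_i\|<3d/2<r$ for large $k$ and $i=1,2$. Lemma 2.5, applied to the pair $(x_k,y_k)$, gives $f_{y_k}(a_i)\ge f_{y_k}(x_k)$. By (2) and (3) this implies
$$f_b(a_i)\ge f_b(x_k)-\Delta(x_k,y_k;a_i,b)\ge f_b(x_k)+\langle p_k,a_i-x_k\rangle-\tfrac32\eta d\|p_k\| .$$
Average over $i$ and let $k\to\infty$. By (6) and lower semicontinuity,
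$$\alpha\ge f_b(x)+\tfrac23N(t-s).\tag{9}$$

If $t\le s$, then $N=\gamma e^{-f_b(x)}$. Either $f_b(x)\le\alpha$, or $N\le\gamma e^{-\alpha}$ and (9) gives $f_b(x)\le\alpha+\delta$.

If $t>s$, then (9) gives $f_b(x)\le\alpha$. Since $N\ge2n(t-s)e^{-f_b(x)}$, it also gives
$$n(t-s)^2\le e^{f_b(x)}(\alpha-f_b(x))\le e^\alpha,$$
whence $t\le4\eta d$. In both cases we take $m=x$. ∎

A *chain* is a finite sequence in $\operatorname{dom}f$ whose consecutive points are at distance at most $d$. Being joined by a chain is an equivalence relation on $\operatorname{dom}f$, and its equivalence classes are simply called *classes*. Points of different classes are more than $d$ apart. Repeated use of Lemma 2.6(ii) with $s=d$ gives the following fact.

(D) *If $(a,b)$ is related to $G$, and every point of a class $C$ is at distance greater than $d$ from $a$, then $f_b+\varepsilon_0V$ is unbounded below on $C$.*

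The next lemma takes the place of the curvature condition.

**LEMMA 2.8.** *Let $\partial f$ be $c$-monotone and $(a,b)\in G$. Then $a$ minimizes $f_b$ on its class.*

PROOF. Suppose that $w$ lies in this class and $f_b(w)<f_b(a)$. Choose $\varepsilon\in(0,\varepsilon_0]$ so that $F=f_b+\varepsilon V$ satisfies $F(w)<F(a)$. Call the largest value of $F$ on a chain its *height*. Let $\lambda$ be the infimum of the heights of the chains from $a$ to $w$.

By Lemma 2.5, $\|w-a\|\ge r=3d$. Every chain from $a$ to $w$ therefore contains a point $x$ with $d<\|x-a\|\le2d$. The same lemma gives $F(x)\ge F(a)+\varepsilon d/K$. Thus
$$F(w)<F(a)<\lambda<\infty.\tag{10}$$

Put $\delta=\varepsilon K\eta d$ and take a chain from $a$ to $w$ of height at most $\lambda+\delta$. Between any two consecutive points $a_1,a_2$, with midpoint $\bar a$, insert the point $m$ of Lemma 2.7. Averaging the estimates
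$$\|z(a_i)-z(\bar a)-M(\bar a,b)(a_i-\bar a)\|\le\omega(d/2)\,d/2\le\eta d$$
gives $V(\bar a)\le\frac12(V(a_1)+V(a_2))+\eta d$. Also $V(m)\le V(\bar a)+4K\eta d$. Hence
$$F(m)\le\tfrac12(F(a_1)+F(a_2))+6\delta .$$
The subdivided chain has height at most $\lambda+7\delta$, and its steps have length at most $d/2+4\eta d\le3d/4$.

Now move each point $x$ of this chain, other than its two ends, by at most $d/8$. If $\|x-a\|\le d/8$, replace $x$ by $a$. Otherwise replace it by the point $x'$ given by Lemma 2.6(ii) for $s=d/8$. In the second case
$$F(x')\le\lambda+7\delta-\frac{\varepsilon d}{128K}=\lambda+\frac{\varepsilon d}K\Big(\frac7{1000}-\frac1{128}\Big)<\lambda .$$
The new steps have length at most $3d/4+2d/8=d$. In view of (10), we have built a chain from $a$ to $w$ of height less than $\lambda$. This is impossible. ∎

**LEMMA 2.9.** *Let $\dim X<\infty$, let $\partial f$ be $c$-monotone, and let $(a,b)$ be related to $G$. Then every class contains a point at distance at most $d$ from $a$.*

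PROOF. Suppose that a class $C$ contains no such point. Put $F=f_b+\varepsilon_0V$. By (D) there are $w_j\in C$ with $F(w_j)\to-\infty$. We first replace these points by points that carry bounded subgradients.

Take $(x_0,y_0)\in G$ with $x_0\in C$. By Lemma 2.8, $f_{y_0}$ is bounded below on $C$. Put $L=K\|y_0-b\|+K\varepsilon_0$. By (1) and (2), $f_b+L\|\cdot-w_j\|$ is bounded below on the closure of $C$, which meets $\operatorname{dom}f$ only in $C$. Ekeland's principle with $\tau=1$ gives $u_j\in C$ with
$$f_b(u_j)+L\|u_j-w_j\|\le f_b(w_j),$$
and hence $F(u_j)\le F(w_j)$. All points of $\operatorname{dom}f$ near $u_j$ lie in $C$. So $u_j$ is a local minimizer on $X$ of $f_b+L\|\cdot-w_j\|+\|\cdot-u_j\|$.

Lemma 2.2 provides $(x_j,y_j)\in G$ with $\|x_j-u_j\|\le d$ and $\|y_j-b\|\le K(L+2)$. Then $x_j\in C$, and $f_{y_j}(x_j)\le f_{y_j}(u_j)$ by Lemma 2.8. By (1) and (2), the differences $F(x_j)-F(u_j)$ are bounded above. Thus $F(x_j)\to-\infty$.

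Passing to a subsequence and renumbering, we may assume that $\|y_j-y_1\|\le\varepsilon_0/K^2$ for all $j\geq1$. Then
$$\Delta(x_j,y_1;a,b)=\Delta(x_j,y_j;a,b)+\Delta(x_j,y_1;a,y_j)\ge-\varepsilon_0V(x_j).$$
By (2), $f_{y_1}(x_j)+c(a,y_1)-c(a,b)\le F(x_j)\to-\infty$. But $x_1$ minimizes $f_{y_1}$ on $C$, a contradiction. ∎

**LEMMA 2.10.** *If $G=S$, then $f$ is $c$-convex.*

PROOF. Each $(x,y)\in G$ yields the $c$-affine minorant $c(\cdot,y)+f_y(x)$ of $f$. Let $\hat f\le f$ be the supremum of all $c$-affine minorants. Fix $a$ with $\hat f(a)<\infty$. We must show that $f(a)\le\hat f(a)$. By (2),
$$f_b(x)-\Delta(x,y;a,b)\le\hat f(a)-c(a,b)\qquad\text{for }(x,y)\in G,\ b\in X^*.\tag{11}$$

Given $\delta>0$, choose a minorant $c(\cdot,b)+\alpha$ whose value at $a$ exceeds $\hat f(a)-\delta$. Then $f_b\ge\alpha$, and (11) gives $\Delta(x,y;a,b)>-\delta$ on $G$. Apply Ekeland's principle to $f_b+\varepsilon_0V$ with $\tau=\varepsilon_0/(8K)$, and then Lemma 2.6(i). We get $x\in\operatorname{dom}f$ with $\varepsilon_0V(x)\le2\delta$, so that $\|x-a\|\le2K\delta/\varepsilon_0$. Hence $a$ lies in the closure of $\operatorname{dom}f$.

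Now fix any $b$ and any real $\lambda<f_b(a)$. Choose $s'\in(0,r)$ with $f_b>\lambda$ on the open ball of radius $s'$ about $a$, and take $w\in\operatorname{dom}f$ in this ball. Use Lemma 2.4 with $\sigma=1/3$, $\gamma=1$, and $s,n$ as in (8). It gives $(x_k,y_k)\in G$ with $f_b(x_k)>\lambda$ for large $k$, and $\limsup\Delta(x_k,y_k;a,b)\le0$ by (7). By (11), $\lambda\le\hat f(a)-c(a,b)$. Let $\lambda\uparrow f_b(a)$. ∎

## 3. c-monotone subdifferentials

The lemmas above lead to our main result. Recall that $c$ is uniformly nondegenerate and that $f$ is proper and lower semicontinuous.

**THEOREM 3.1.** *Assume at least one of the following:*

(a) *$f$ has a $c$-affine minorant;*

(b) *$\operatorname{dom}f$ is connected;*

(c) *$X$ is finite dimensional;*

(d) *$K\omega(\infty)<1$.*

*Then $\partial f$ is $c$-monotone if and only if $f$ is $c$-convex and $G=S$. In this case $G$ is $c$-cyclically monotone.*

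PROOF. The "if" part and the last assertion follow from the $c$-cyclic monotonicity of $S$. Let $\partial f$ be $c$-monotone. By Lemma 2.10 it is enough to prove $G\subset S$. Under (d), this is Lemma 2.5 with $\rho=\infty$. In the other cases Lemma 2.8 reduces the task to showing that there is only one class.

Under (b) this holds because the classes are relatively open in $\operatorname{dom}f$. Under (c), take any $(a,b)\in G$. By Lemma 2.9, $a$ belongs to every class.

Under (a), choose $b_0$ with $f_{b_0}$ bounded below. Apply Ekeland's principle to $f_{b_0}$ with $\tau<\varepsilon_0/K^3$, and then Lemma 2.2. This gives $(a,b)\in G$ with $\|b-b_0\|\le\varepsilon_0/K^2$. By (1), $|\Delta(x,b_0;a,b)|\le\varepsilon_0V(x)$ for all $x$. So (2) shows that $f_b+\varepsilon_0V$ is bounded below on $X$. By (D), every class contains a point within distance $d$ of $a$, and therefore contains $a$. ∎

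If $\theta=\sup\|M-I\|<1/3$, then (d) holds with $K=1/(1-\theta)$. For the duality pairing we have $\theta=0$, and we recover the statement of [14, Theorem 3.1] that a monotone subdifferential forces convexity.

The next theorem extends Rockafellar's maximality theorem [20] in the same way. For maximality results in a different framework of abstract convexity, see [6].

**THEOREM 3.2.** *Let $\partial f$ be $c$-monotone. If $\operatorname{dom}f$ is dense in $X$, or if* (c) *or* (d) *holds, then $G$ is maximal $c$-monotone: every pair related to $G$ belongs to $G$.*

PROOF. Let $(a,b)$ be related to $G$. Put $\rho=\infty$ under (d), and $\rho=r$ otherwise. The open ball of radius $\rho$ about $a$ meets $\operatorname{dom}f$. Under (c) this follows from Lemma 2.9, and in the other cases it is clear. By Lemma 2.5, $f(a)$ is finite and $a$ is a local minimizer of $f_b$. Hence $(a,b)\in G$ by (I). ∎

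For differentiable functions we obtain a characterization of $c$-convexity, still with no curvature condition.

**COROLLARY 3.3.** *Let $f:X\to\mathbb R$ be Fréchet differentiable, and define $T$ by $P(x,T(x))=Df(x)$. Then $f$ is $c$-convex if and only if*
$$c(x,T(x))+c(a,T(a))\ge c(x,T(a))+c(a,T(x))\qquad\text{for all }x,a\in X .$$
*In this case the graph of $T$ is $c$-cyclically monotone.*

PROOF. The operator $\partial f=\{Df\}$ satisfies (I) and (II), the latter with constant sequences. For this operator $G$ is the graph of $T$. By Theorem 3.1 under (b), it remains to show that $G\subset S$ when $f$ is $c$-convex.

Fix $x$ and put $b=T(x)$. Choose minorants $c(\cdot,y_k)+\alpha_k$ whose values at $x$ are $f(x)-\delta_k$, with $\delta_k\to0$. Put $p_k=P(x,y_k)-P(x,b)$. For $\|u\|\le t<r$, (3) gives
$$f_b(x+u)-f_b(x)\ge-\delta_k-\Delta(x,y_k;x+u,b)\ge-\delta_k+\langle p_k,u\rangle-\eta t\|p_k\| .$$
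Take the supremum over $u$. Since $Df_b(x)=0$, we get $(1-\eta)t\|p_k\|\le\delta_k+o(t)$, where $o(t)$ does not depend on $k$. Hence $p_k\to0$ and $y_k\to b$. In the limit, $f\ge c(\cdot,b)+f_b(x)$, that is, $(x,b)\in S$. ∎

For nonsmooth functions, curvature enters through the implication that is easy in [14]. We say that $c$ has *Loeper's property* if, for all $x,a\in X$, the function
$$p\mapsto c(a,y(p))-c(x,y(p)),\qquad\text{where }P(x,y(p))=p,$$
is quasiconvex on $X^*$. In finite dimensions, its connection with the equality of the ordinary subdifferential and the $c$-subdifferential is due to Loeper [12]; see also [10], [13]. The test function and the quasiconvexity of $f_y$ in the following proof come from these works.

**THEOREM 3.4.** *Let $\partial$ be Clarke's subdifferential. The following are equivalent:*

(i) *$c$ has Loeper's property;*

(ii) *a proper lower semicontinuous function on $X$ is $c$-convex if and only if its subdifferential is $c$-monotone.*

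PROOF. Assume (ii). Fix $x,a,y_0,y_1$, and for $t\in[0,1]$ define $y_t$ by $P(x,y_t)=(1-t)P(x,y_0)+tP(x,y_1)$. Let $\ell_i=c(\cdot,y_i)-c(x,y_i)$ and $f=\max(\ell_0,\ell_1)$. We have $f\ge(1-t)\ell_0+t\ell_1$, with equality at $x$, so $(x,y_t)\in G$. Choose $i$ with $f(a)=\ell_i(a)$, so that $(a,y_i)\in G$. The inequality $\Delta(x,y_t;a,y_i)\ge0$ reads
$$c(a,y_t)-c(x,y_t)\le\max(\ell_0(a),\ell_1(a)).$$
This is (i).

Assume (i). With the notation of Lemma 2.1, we claim that
$$\Delta(x,y;a,b)\ge0\quad\Longrightarrow\quad\langle p,v(x)\rangle\ge0.\tag{12}$$
Indeed, define $y_t$ by $P(x,y_t)=P(x,b)+tp$. The function $t\mapsto-\Delta(x,y_t;a,b)$ is quasiconvex, and it is nonpositive at $0$ and $1$. So it is nonpositive on $[0,1]$. Apply (4) to $y_t$, divide by $t$, and let $t\downarrow0$.

Let $\partial f$ be $c$-monotone and $(a,b)\in G$. Suppose that $f_b(w)<f_b(a)$ for some $w$. Choose $\gamma>0$ with $e^{f_b(w)}+\gamma V(w)<e^{f_b(a)}$. Lemma 2.3, with $g=\gamma V$ and $\tau=\gamma/(8K)$, gives a point $x\ne a$ to which Lemma 2.6(i) applies with $\varepsilon=\gamma\mu$. Thus $\langle p_k,v(x_k)\rangle<0$ for some $(x_k,y_k)\in G$, contrary to (12). Hence $G=S$, and $f$ is $c$-convex by Lemma 2.10.

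Conversely, let $f$ be $c$-convex. For $y,y'\in X^*$, put $h=(c(\cdot,y')-c(\cdot,y))\circ Q(\cdot,y)^{-1}$. By (12),
$$h(\zeta)\ge h(\zeta')\quad\Longrightarrow\quad\langle Dh(\zeta),\zeta-\zeta'\rangle\ge0 .$$
This is the classical first order test for quasiconvexity. (On a segment, the derivative of $h$ must vanish wherever $h$ exceeds both end values, so by continuity there is no such point.) Taking suprema, we find that $f_y\circ Q(\cdot,y)^{-1}$ is quasiconvex for every $y$.

Suppose that $(x,b)\in G$ and $f_b(a)<f_b(x)$ for some $a$. Put $v_y=M(x,y)^{-1}(Q(x,y)-Q(a,y))$. Since $v_b\ne0$, there is $q$ with $\langle q,v_b\rangle>0$. Define $y$ by $P(x,y)=P(x,b)+sq$, with $s>0$ so small that
$$f_y(a)<f_y(x),\qquad\langle q,v_y\rangle>0 .$$
Then $-sq\in\partial f(x)-P(x,y)=\partial f_y(x)$, and so $f_y^\uparrow(x;-v_y)>0$.

On the other hand, let $(x',\alpha)$ be near $(x,f_y(x))$, with $\alpha\ge f_y(x')$. Then also $\alpha\ge f_y(a)$. For $t\in(0,1)$ define $x'_t$ by
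$$Q(x'_t,y)=(1-t)Q(x',y)+tQ(a,y).$$
Quasiconvexity gives $f_y(x'_t)\le\alpha$. Since $Q(\cdot,y)^{-1}$ is of class $C^1$, we have $(x'_t-x')/t\to-v_y$ as $x'\to x$ and $t\downarrow0$. Therefore $f_y^\uparrow(x;-v_y)\le0$, a contradiction. Thus $G=S$, and $\partial f$ is $c$-monotone. ∎

## 4. A final remark

We close with some comments on the hypotheses. On a Hilbert space, $c(x,y)=-h(x-y)$ is uniformly nondegenerate whenever $D^2h$ is uniformly continuous and lies between two positive multiples of the identity. On any Banach space of dimension at least two, take unit vectors $u\in X$ and $u^*\in X^*$ with $\langle u^*,u\rangle=0$, and put
$$c(x,y)=\langle y,x\rangle+\theta\sin\langle u^*,x\rangle\,\sin\langle y,u\rangle,\qquad0<\theta<1 .$$
Here $M$ is Lipschitz and $\|M-I\|\le\theta$, so $c$ is uniformly nondegenerate. Choose $a$ with $\langle u^*,a\rangle=\pi$, and $q$ with $\langle q,a\rangle=0$ and $\langle q,u\rangle=1$. For $x=0$, the function in Loeper's property equals $-\theta\pi\sin t$ at $p=tq$. So this property fails for every $\theta$, while Theorems 3.1 and 3.2 and Corollary 3.3 remain in force.

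The uniform bound on $M^{-1}$ cannot be omitted from Theorem 3.1, even for smooth bounded functions in the plane. For $x\in\mathbb R^2$ let
$$\rho=3+\arctan x_1,\qquad\vartheta=2\arctan x_2,\qquad\Phi(x)=(\rho\cos\vartheta,\rho\sin\vartheta).$$
Put $c(x,y)=\langle y,\Phi(x)\rangle$ and $f=\rho^2/2+\vartheta$. Then $M=D\Phi$ is bounded, uniformly continuous and everywhere invertible, and both $P(x,\cdot)$ and $Q(\cdot,y)$ are injective. We have $f=h\circ\Phi$, where $h(w)=|w|^2/2+\arg w$ on the slit annulus $\Phi(\mathbb R^2)$. The gradient $w+w^\perp/|w|^2$ of $h$ is monotone, since its second term is $1$-Lipschitz on $\{|w|\ge1\}$. So $\partial f$ is $c$-monotone. If $f$ were $c$-convex, $h$ would extend to a finite convex function on the convex hull of the slit annulus, which is an open disc. This extension would be continuous, whereas $h$ has the two limits $9/2\pm\pi$ at $(-3,0)$. We do not know whether the assumption that one of (a)–(d) holds can be dropped in infinite dimensions.

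Lastly, the proofs of Theorems 3.1 and 3.2 use only (I) and (II). They therefore apply to every subdifferential larger than Clarke's. They also apply to the Fréchet and Mordukhovich subdifferentials on Asplund spaces, where (II) is the fuzzy sum rule [16, Theorem 2.33].
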